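# On the Second Term in Glivenko-Cantelli Convergence

Claude

*Autonomous unpublished manuscript*

**0.** Almost sure convergence of the empirical distribution functions $F_k$ to $F$ concerns all the errors $D_k=F_k-F$, $k\ge n$, at once. For observations on the line, Müller [17] proved that this family, multiplied by $\sqrt n$, converges in law to $\Delta(t,\cdot)/t$, where $t=k/n$ and $\Delta$ is what is now called the Kiefer-Müller process. His Theorem 3 compares the probability that the errors stay between two bounds with its limit, and estimates the difference by $o(n^{-1/6+\varepsilon})$. The approximation of Komlós, Major and Tusnády [13] lowers this to $O(n^{-1/2}\log^2n)$. In any dimension, the recent central limit theorems for rectangles [4, 9] (see also [15]) give $n^{-1/2}$ times a power of $\log n$.

Here we determine the difference itself. Let the observations have a positive Lipschitz density on $[0,1]^d$, and let the bounds be Lipschitz and bounded away from zero. We show that the probability for the sample equals, up to $O(n^{-1/2-1/200})$, the probability for $\Delta$ with each bound moved outwards by

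$$\frac1{\sqrt n}\Big(\frac d6+\rho(F(x))\Big),$$

plus a skewness term $\beta/\sqrt n$. The function $\rho$ is explicit, and $\beta$ vanishes for symmetric bounds (Theorem 1). Thus each coordinate of the observations contributes $1/6$, whatever the dependence between the coordinates, and the sample size contributes the constant of a coin-tossing walk. We obtain in this way the second term in the law of the largest error after the $n$-th observation. We also obtain it for the last time the error exceeds $\varepsilon$, whose limit law was studied by Hjort and Fenstad [10]. Theorem 2 gives the corresponding correction for a simulation of $\Delta$ on a lattice.

With one parameter such corrections are classical. The shift $1/(6\sqrt n)$ for a single sample on the line goes back to Smirnov, Chang Li-Chien and Koroluk (see [7]). Random walks were treated by Siegmund [18] and Keener [11], and discretized diffusions in [2, 8]. Those proofs use exact formulas, renewal theory or a differential equation for the limit. In Müller's problem the limit is not known explicitly, and the walk $kD_k$ leaves a non-smooth convex set of a function space. High-dimensional Edgeworth expansions such as [12] require a non-degenerate covariance and have no boundary term.

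Near its maximum the field resembles a sum of $d+1$ one-parameter processes, as is familiar for the Brownian sheet [5]. We sample each axis at Poisson points and compute the loss by a Wiener-Hopf rearrangement. The idea of this rearrangement is due to Albrecher and Ivanovs [1]. On the sampled points we use an expansion valid for every covariance (Theorem 3). Its proof splits the Hessian of a log-concave function into two forms of fixed sign, as is also done in [9, 15].

The exponent $1/200$ is not meant to be sharp. For general bounds $\beta$ is obtained as a limit, not in closed form.

**1.** Let $X_1,X_2,\dots$ be independent with distribution function $F$ on $[0,1]^d$. Throughout, *$F$ has a Lipschitz density $f$ with $\inf f>0$*. We write $p=(p_0,\dots,p_d)=(t,x)$. Let $\Delta$ be the continuous centered Gaussian process with

$$E\Delta(t,x)\Delta(t',x')=(t\wedge t')\big(F(x\wedge x')-F(x)F(x')\big).$$

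A *bound* is a Lipschitz function on $[1,\infty)\times[0,1]^d$ with positive infimum, or the constant $\infty$. Given bounds $g_+,g_-$, not both infinite, and a function $b$, put

$$Z_n=\big[-g_-(k/n,x)\le\sqrt n\,D_k(x)\le g_+(k/n,x)\ \text{ for all } k\ge n \text{ and } x\big],$$

$$Z(b)=\big[-tg_--b\le\Delta\le tg_++b\ \text{ for all } t\ge1\text{ and }x\big].$$

With $B_{j,u}$ binomial $(j,u)$ and $\zeta$ the Riemann zeta function, define

$$\rho(u)=-\zeta(\tfrac12)\sqrt{\frac{u(1-u)}{2\pi}}-\sum_{j=1}^\infty\frac1j\Big\{E(B_{j,u}-ju)^+-\sqrt{\frac{ju(1-u)}{2\pi}}\Big\},\qquad c(x)=\frac d6+\rho(F(x)).$$

By Lemma 5, $\rho$ is bounded and non-negative.

**Theorem 1.** *There is a constant $\beta=\beta(g_+,g_-)=-\beta(g_-,g_+)$ such that*

$$PZ_n=PZ(c/\sqrt n)+\beta/\sqrt n+O(n^{-1/2-1/200}).$$

*We have $\beta=0$ if $g_+=g_-$. The same holds if $d=1$, $F$ is uniform, and both bounds are invariant under $x\mapsto1-x$. For $g_+=g_-\equiv\alpha$ the remainder is uniform in $\alpha>0$.*

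For constant bounds, transforming the coordinates extends the theorem to every law with continuous marginals whose copula has a positive Lipschitz density. This includes every continuous law on the line.

**Corollary.** (i) *$PZ_n=PZ(0)+(\beta+\gamma)n^{-1/2}+o(n^{-1/2})$ for some $\gamma>0$.*

(ii) *Let $N_\varepsilon$ be the last $k$ with $\|D_k\|_\infty>\varepsilon$. Let $T_\varepsilon$ be the supremum of the $t\ge 0$ such that $|\Delta(t,x)|>t+\varepsilon c(x)$ for some $x$. Then*

$$P[N_\varepsilon<n]=P[T_\varepsilon\le n\varepsilon^2]+O(n^{-1/2-1/200})$$

*uniformly in $\varepsilon>0$, and $EN_\varepsilon=\varepsilon^{-2}ET_\varepsilon+o(\varepsilon^{-1})$ as $\varepsilon\to0$.*

*Proof.* By log-concavity of Gaussian measures, $\varepsilon\mapsto\log PZ(\varepsilon c)$ is concave. It is finite near $0$, negative at $0$, and increases to $0$. Its right derivative at $0$ is therefore positive and finite, which gives (i).

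The first part of (ii) is the case $\alpha=\varepsilon\sqrt n$ of Theorem 1, after Brownian scaling. For the second part, sum over $n\le\varepsilon^{-2}\log^2\varepsilon$. The remaining terms contribute $o(1)$, by Hoeffding's inequality on a net and by Gaussian concentration. ∎

The variance rates of $\Delta$ along the axes are $v_0=F(1-F)$ and $v_k=t\,\partial F/\partial x_k$ for $k\ge1$.

**Theorem 2.** *Let $Z_n^\circ$ be the event that the inequalities defining $Z(0)$ hold at the points of $(\mathbb Z/n)^{d+1}$. Then*

$$PZ_n^\circ=PZ(c^\circ/\sqrt n)+O(n^{-1/2-1/200}),\qquad c^\circ=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\sum_{k=0}^d\sqrt{v_k}.$$

In the proofs $\nu$ is a large power of $2$ and $\nu\le n\le2\nu$. We put

$$L=\log^2\nu,\quad m=\nu^{1/150},\quad a=n^{-1/2}\asymp m^{-75},\quad s=m^{-74},\quad\sigma=m^{-58},\quad h=m^{-138}.$$

Of these, only $a$ depends on $n$ once $\nu$ is fixed. Constants are denoted by $C$. Both $A\lesssim B$ and $A=O^*(B)$ mean $|A|\le L^CB$, and

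$$A\approx B\quad\text{means}\quad A-B=O^*(m^{-76}).$$

A quantity is *negligible* if it is $O(\nu^{-k})$ for every $k$. "W.o.p." means outside an event of negligible probability. Negligible terms, and sums of polynomially many of them, are omitted from the estimates.

**2.** In this section $J$ is any finite set and the $\xi_i$ are independent centered vectors in $\mathbb R^J$ with $\|\xi_i\|_\infty\le a$. Both $|J|$ and the number of summands are at most $\nu^{C_0}$. Let $S=\sum\xi_i$. Let $G$ be an independent centered Gaussian vector with the same covariance $\Sigma$, and put $\theta_{jl}^2=E(G_j-G_l)^2$. For a word $\alpha$ with letters in $J$, repetitions allowed, define

$$V(z)=\sum_{j\in J}e^{z_j/s},\qquad\Phi_\alpha(z)=\exp\Big\{\sum_{j\in\alpha}z_j/s-V(z)\Big\},\qquad\pi_\alpha=E\Phi_\alpha(y+G).$$

Thus $\Phi=\Phi_\emptyset$ is a smoothed indicator of the negative orthant. Let

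$$\Theta(y)=\sum_iE\nabla^3\Phi(y+G)[\xi_i,\xi_i,\xi_i],\qquad\Omega=1+s^{-1}\sum_j\pi_j+s^{-2}\sum_{j,l}\theta_{jl}\pi_{jl}.$$

**Theorem 3.** *Uniformly in $y\in\mathbb R^J$:*

(i) *$E\Phi_\alpha(y+S)=(1+O^*(a/s))\,\pi_\alpha$, up to a negligible term, for words of bounded length;*

(ii) *$E\Phi(y+S)=\pi_\emptyset+\frac16\Theta(y)+O^*(\Omega a^2/s)$;*

(iii) *$\Theta(y')-\Theta(y)\lesssim\Omega a^2/s$ if $\|y'-y\|_\infty\lesssim a$.*

We first prove a fact about polytopes.

**Lemma 1.** *Let $\omega$ be standard normal in $\mathbb R^N$, with law $\mu$. Let $\mathcal K$ be an intersection of at most $e^L$ closed half-spaces with $\mu(\mathcal K)\ge e^{-L}$. Then $E[\,|\omega|^2-N\mid\omega\in\mathcal K\,]\lesssim1$.*

*Proof.* Let $b$ be the conditional mean. The entropy inequality gives $|b|^2\le2L$, and the conditional covariance is at most the identity [3]. This proves the upper estimate.

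Put $\mathcal K_\lambda=b+\lambda(\mathcal K-b)$. By Prékopa's theorem (see [3]), $\log\mu(\mathcal K_\lambda)$ is concave in $\lambda$. Its derivative at $1$ is $N-E[|\omega|^2\mid\mathcal K]+|b|^2$. It therefore suffices to prove $\log\mu(\mathcal K_{1-1/L})\ge-CL^3$.

Let $\Pi$ be the nearest-point map of $\mathcal K_\lambda$, let $\omega^\perp=\omega-\Pi\omega$, and let $u(\lambda)=E|\omega^\perp|^2$. By Gaussian concentration, $u(1)\le CL$. Almost everywhere, the derivative of $\omega\mapsto\omega^\perp$ is the orthogonal projection $\mathsf P$ onto the span of the active normals (cp. [16]), and $\mathsf P\omega^\perp=\omega^\perp$. If $k$ is the rank of $\mathsf P$, integration by parts gives

$$Ek=E\langle\omega,\omega^\perp\rangle\le(u\,E|\mathsf P\omega|^2)^{1/2}.$$

There are at most $e^{kL}$ possible spans of dimension $k$, so $E\exp\{|\mathsf P\omega|^2/4-2kL\}\le2$. Jensen's inequality gives $E|\mathsf P\omega|^2\le8L\,Ek+3$, whence $Ek\le CL(1+u)$. For $\lambda\ge\frac12$,

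$$-u'(\lambda)=\frac2\lambda E\langle\omega^\perp,\Pi\omega-b\rangle\le4\big(Ek+|b|\sqrt u\big)\le CL(1+u).$$

At $\lambda=1-2/L$ we thus have $u\le CL$ and $Ek\le CL^2$.

The one-dimensional marginals of the conditional law have densities at most $e^L$. Hence $\mathcal K$ contains the ball of radius $e^{-L}/2$ about $b$. Consequently, for $\lambda=1-2/L$, the point $\omega'=\Pi\omega+e^{-2L}\omega^\perp$ lies in $\mathcal K_{1-1/L}$ with probability at least $\frac12$. The map $\omega\mapsto\omega'$ is injective with Jacobian $e^{-2Lk}$. The entropy of the law of $\omega'$ relative to $\mu$ is therefore

$$E\big[\tfrac12(|\omega'|^2-|\omega|^2)+2Lk\big]\le\tfrac12u+2L\,Ek\le CL^3.$$

This entropy is at least $-\frac12\log\mu(\mathcal K_{1-1/L})-\log2$. ∎

*Proof (Theorem 3).* As a first step we collect pointwise estimates. Put $\kappa=a/s$ and, for $0\le t\le1$,

$$w(z)=w_\alpha(z)=E\Phi_\alpha(z+\sqrt t\,G).$$

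This function is log-concave, and

$$\nabla w_\alpha[x]=s^{-1}\sum_{j\in\alpha}x_j\,w_\alpha-s^{-1}\sum_lx_l\,w_{\alpha l}.\tag{1}$$

Distinguishing $V\le2L$ from $V>2L$, we find

$$\sum_l\Phi_{\alpha l}=V\Phi_\alpha,\qquad V^k\Phi_\alpha\lesssim\Phi_\alpha+e^{-L}.\tag{2}$$

Write $\nabla^2w[x,x]=I[x]-H[x]$, where $I[x]=(\nabla w[x])^2/w$. By log-concavity $H$ is a non-negative quadratic form. For vectors of uniform norm at most $a$, (1), (2) and Schwarz's inequality give

$$\nabla^kw[x_1,\dots,x_k]\lesssim\kappa^k(w+e^{-L}),\qquad I[x]+H[x]\lesssim\kappa^2(w+e^{-L}).\tag{3}$$

In particular, a shift of uniform norm $O^*(a)$ multiplies $w+e^{-L}$ by $1+O^*(\kappa)$.

With $t_*=t+\nu^{-C_0}$ we have, at every point,

$$|\partial_tw|+\sum_iEI[\xi_i]\lesssim w/t_*.\tag{4}$$

For $t\le\nu^{-C_0}$ this follows from (3) and $2\partial_tw=\sum_iE\nabla^2w[\xi_i,\xi_i]$. For larger $t$, the entropy inequality bounds the sum in (4) by $2t^{-1}w\log(C/w)$. As for $\partial_tw$, the function $\Phi_\alpha$ is a product of unimodal functions of one variable. It is therefore a mixture, of bounded total mass, of indicators of rectangles. Each of these contributes to $w$ the Gaussian measure of a polytope $\mathcal K$, and to $\partial_tw$ the term $(2t)^{-1}\int_{\mathcal K}(|\omega|^2-N)\,d\mu$. Lemma 1 applies if $\mu(\mathcal K)\ge e^{-L}$. Otherwise the term is negligible by Schwarz's inequality.

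In a second step we interpolate. Put

$$Y=y+\sqrt{1-t}\,S,\qquad Y^i_u=Y-(1-u)\sqrt{1-t}\,\xi_i,\qquad e_\alpha(t)=Ew_\alpha(Y).$$

Since $Y^i_0$ is independent of $\xi_i$,

$$2e_\alpha'=2E\partial_tw(Y)-\sum_iE\int_0^1\nabla^2w(Y^i_u)[\xi_i,\xi_i]\,du=2E\partial_tw(Y)-\mathcal I+\mathcal H.\tag{5}$$

Here $\mathcal I$ and $\mathcal H$ are the same sums formed with $I$ and $H$.

Suppose $w(Y)\ge4e^{-L}$. Then $w$ is within a factor $2$ of $w(Y)$ on all the segments $u\mapsto Y^i_u$. Integrate $\nabla^2\log w=-H/w$ along a segment, and use Schwarz's inequality for $H$ together with (3). For $\|x\|_\infty\le a$ this gives

$$I(Y^i_u)[x]\le C\,I(Y^i_{u'})[x]+O^*(\kappa^2)\int_0^1H(Y^i_v)[\xi_i]\,dv.$$

If $w(Y)<4e^{-L}$, the left side is negligible. Apply the inequality with $x=\xi_i$ and $u'=0$. In the expectation at $Y^i_0$, replace $\xi_i$ by an independent copy $\xi_i'$. Then apply the inequality with $x=\xi_i'$, $u=0$ and $u'=1$. By (4),

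$$\mathcal I\le\tfrac12\mathcal H+O^*(e_\alpha/t_*).$$

Hence $Q_\alpha:=\mathcal I+\mathcal H\le3(\mathcal H-\mathcal I)+O^*(e_\alpha/t_*)$. By (4) and (5) this is at most $6e_\alpha'+O^*(e_\alpha/t_*)$, so that

$$\int_0^1Q_\alpha\,dt\lesssim e_\alpha(1)+\int_0^1e_\alpha\,\frac{dt}{t_*}.\tag{6}$$

In a third step we expand about $Y_0^i$. By (1), each derivative of $w_\alpha$ in a direction of uniform norm at most $a$ yields a factor $C\kappa$ and adds at most one letter. The term linear in $\xi_i$ has mean zero, and so

$$\sum_i\Big|E\big(\nabla^kw(Y)-\nabla^kw(Y^i_0)\big)[\xi_i',\dots,\xi_i']\Big|\le C\kappa^k\sum_{\alpha'}Q_{\alpha'}.\tag{7}$$

Here $\alpha'$ extends $\alpha$ by at most $k$ letters, and by at least one if $\alpha$ is empty.

Use (7) with $k=2$ for the first term in (5), and Taylor's formula for the second. We get $|e_\alpha'|\le C\kappa\sum Q_{\alpha'}$. By (6) and (2), $\int|e_\alpha'|\lesssim\kappa\sup_te_\alpha$. Therefore $e_\alpha(t)=(1+O^*(\kappa))\pi_\alpha$ for all $t$, which includes (i).

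For the empty word take one more Taylor term, and use (7) also with $k=3$. With $\Theta_t(z)=\sum_iE\nabla^3w_\emptyset(z)[\xi_i,\xi_i,\xi_i]$ we find

$$e_\emptyset'=-\tfrac14\sqrt{1-t}\;E\Theta_t(Y)+O\Big(\kappa^2\sum_{1\le|\alpha'|\le3}Q_{\alpha'}\Big).\tag{8}$$

The integral of the remainder is $\lesssim\kappa^2\sum_j\pi_j\le\Omega a^2/s$.

It remains to replace $Y$ in (8) by a Gaussian vector. Indices with $\Sigma_{jj}=0$ contribute nothing in what follows. Write $x=x_jb_j+x^{(j)}$ with $b_j=\Sigma_{\cdot j}/\Sigma_{jj}$, so that $x^{(j)}_j=0$. By (1),

$$\Theta_t=-s^{-1}\sum_j\nabla^2w_j[b_j,d_j]+s^{-2}\sum_{j,l}\nabla w_{jl}[d_{jl}],$$

$$d_j=\sum_iE\,\xi_{ij}^2\,\xi_i,\qquad d_{jl}=\sum_iE\,\xi_{ij}\,\xi^{(j)}_{il}\,\xi_i.$$

By Schwarz's inequality, the Cameron-Martin norms of $b_j$, $d_j$, $d_{jl}$ are at most $\Sigma_{jj}^{-1/2}$, $a\Sigma_{jj}^{1/2}$, $a\theta_{jl}$. Gaussian integration by parts gives

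$$\Theta_t(z)=\sum_{|\alpha|=1,2}E\,\lambda_\alpha\Phi_\alpha(z+\sqrt t\,G).\tag{9}$$

The $\lambda_\alpha$ are polynomials of degree at most two in $G$, with $\lambda_j\lesssim a/(st)$ and $\lambda_{jl}\lesssim a\theta_{jl}/(s^2t)$ w.o.p. Apply (i) to $\sqrt{1-t}\,S$, conditionally on $G$. The result is

$$E\Theta_t(Y)=\Theta(y)+O^*(\kappa a\Omega/t).$$

By (3), the range $t\le\nu^{-C_0-1}$ contributes $O^*(1/\nu)$ to the integral of the main term of (8). Integration now gives (ii). Statement (iii) follows from (9) with $t=1$ and the remark after (3). ∎

**3.** We return to the empirical process and study the points where it is nearly maximal. Three fields $Y$ will be considered: $\Delta$, its restriction $\Delta_n$ to $(\mathbb Z/n)^{d+1}$, and

$$Y_n(p)=a\sum_{i\le nt}\big(1_{[X_i\le x]}-F(x)\big).$$

All axes of $\Delta_n$ and the time axis of $Y_n$ are called *discrete*. On a discrete axis, suprema are taken over $\mathbb Z/n$. Values of the field at other points are defined by rounding towards $1$.

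Let $R=\{p:1\le t\le L^4,\ v_0(p)\ge L^{-4}\}$. On $R$ all the $v_k$ are Lipschitz with constant $\lesssim1$, and $1/v_k\lesssim1$. Bernstein's inequality on a net, together with monotonicity, or Gaussian concentration, shows that w.o.p.

$$\begin{aligned}&Y(p)-Y(p')\lesssim|p-p'|^{1/2}+a&&\text{on }R,\\&|Y(p)|\le t/(2L)&&\text{if }t\ge L^4/2\text{ or }v_0\le2L^{-4}.\end{aligned}\tag{10}$$

The bounds are at least $1/L$. So we may confine ourselves to $R$, and points near the edge created by this restriction never matter. All estimates below are also uniform for constant bounds in $[1/L,L]$.

An *index* is a pair $j=(\pm,p)$, where $p\in R$ and the sign is that of a finite bound. For equal signs, $|j-l|$ is the uniform distance of the points, truncated at $1$. For opposite signs it is $1$. Put $y^0_j=-tg_\pm(p)$. Call $y$ *admissible* if $y-y^0\lesssim\sqrt h$, and $y_j\approx y_l$ whenever $|j-l|\lesssim m^{-103}$. Define

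$$z_j=\pm Y(p)+y_j,\qquad M=M(Y,y)=\sup_jz_j,\qquad\mathcal N(\varepsilon)=\{j:z_j\ge M-\varepsilon\}.$$

By "a maximizer" we mean a point of $\mathcal N(a)$ chosen measurably from the field.

Theorem 3 will be applied with $G_j=\pm\Delta(p)$ and

$$\xi_{ij}=\pm a\,1_{[i-\tau_i\le nt]}\big(1_{[X_i\le x]}-F(x)\big),\tag{11}$$

where the $\tau_i$ are independent and uniform on $[0,1]$. Then $S$ has exactly the covariance of $G$, and $S_j$ differs from $\pm Y_n(p)$ by at most $a$. The third moments of $S$ are $a$ times numbers that do not depend on $n$.

**Lemma 2.** *Let $J$ be a set of at most $\nu^{C_0}$ indices and let $y\le-1/(2L)$. Then for $0<r\le1$*

$$\sum_j\pi_j\lesssim s,\qquad\sum_{|j-l|\ge r}\pi_{jl}\lesssim s^2/\sqrt r,\qquad\Omega\lesssim1.$$

*Proof.* Consider a function $\chi$ that vanishes when some coordinate is $0$ and when $x=(1,\dots,1)$. Its squared Cameron-Martin norm for $\Delta$ is $\int(\partial_0\cdots\partial_d\chi)^2/f$. Multiplying by a smooth cutoff, we see that a function $\psi(p_k)$ with $|\psi|\le1$ agrees on $R$ with a function of norm $\lesssim1+\|\psi'\|_2$. Also, deleting indices from $J$ only increases the remaining $\pi_\alpha$.

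First keep only the indices of one sign. By (1), $s^{-1}\sum\pi_j=-\nabla\pi_\emptyset[1]\lesssim1$. With (2), this also settles the second estimate for $r\le s^2$. For larger $r$, fix $j$ and $k$ and take $\psi=\min(1,|p_k-p_k(j)|/r)$. Integration by parts gives

$$s^{-1}\sum_l\psi_l\pi_{jl}=-\nabla\pi_j[\psi]\lesssim r^{-1/2}\pi_j.$$

Sum this over $j$ and $k$.

For opposite signs, cover $R$ by $O^*(1)$ cubes of side $L^{-10}$. For two cubes that do not touch, keep the upper indices of the first and the lower indices of the second. Argue as before, with $\psi=0$ on the first cube and $\psi=-1$ on the second. If the cubes touch or coincide, then $z_j+z_l\le-1/(2L)$ w.o.p., and $\pi_{jl}$ is negligible.

Finally $\theta_{jl}\lesssim|j-l|^{1/2}$, and summation over dyadic $r\ge s^2$ gives $\Omega\lesssim1$. ∎

**Lemma 3.** *Let $y$ be admissible and $s\le\varepsilon\le w\le1/m$. For each of the three fields, on the full index set or on a subset of at most $\nu^{C_0}$ indices,*

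$$P[|M|\le w]\lesssim w,\qquad P[|M|\le w,\ \operatorname{diam}\mathcal N(\varepsilon)>r]\lesssim w\varepsilon/\sqrt r.$$

*Proof.* We may assume $r\ge s^2$. Changes of $O^*(a)$ in the field are harmless. By (10) we may therefore take a finite index set $J$, and $z=y+G$ or $z=y+S$. For $B\subset J$ let $M_B^s=s\log\sum_Be^{z_j/s}$. It exceeds $\max_Bz_j$ by at most $sL$.

If $|M^s_J|\le s$, then $\sum_j\Phi_j(z)\ge1/C$. By Theorem 3(i) and Lemma 2 this event has probability $\lesssim s$. Shifting $y$ by multiples of $s$ gives the first claim.

Let $B,B'$ be at distance at least $r/4$, and delete all other indices. If $|M_B^s|\le s$ and $|M_{B'}^s|\le s$, then $\sum_{B\times B'}\Phi_{jl}(z)\ge1/C$. This has probability $\lesssim s^2/\sqrt r$. Shifting $y$ separately on $B$ and on $B'$, we obtain

$$P\big[\,|\max\nolimits_Bz|\le2w,\ |\max\nolimits_Bz-\max\nolimits_{B'}z|\le\varepsilon\,\big]\lesssim w\varepsilon/\sqrt r.$$

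All pairs of indices more than $r$ apart are covered by $O^*(1)$ such pairs $(B,B')$. One pair is formed by the two signs. For the others, cut an axis into intervals of a dyadic length $\ge r/4$, colour these periodically with eight colours, and take two non-adjacent colours. ∎

We next smooth the indicator of $M\le0$. Let $\vartheta$ be $\sigma$ times a variable with a fixed smooth symmetric density on $[-1,1]$, minus $s$ times Euler's constant. Put

$$\phi(u)=E\exp\{-e^{(u+\vartheta)/s}\},\qquad\eta=1_{(-\infty,0]}-\phi.$$

Then $\int\eta=0$, $|\phi'|\le C/\sigma$ and $|\phi''|\le C/\sigma^2$. Outside $[-2\sigma,2\sigma]$, $\eta$ and its derivatives are negligible. Two rules follow and will be used repeatedly. By Lemma 3, changing $M$ by at most $\varepsilon\le\sigma$ changes $E\phi(M)$ by $O^*(\varepsilon)$. If the change occurs only on an event of probability $\lesssim\sigma q$, the effect is $O^*(\varepsilon q)$.

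**Lemma 4.** *We have $P[M\le0]\approx E\phi(M)$ for $Y=Y_n$ with $y=y^0$, and for $Y=\Delta$ or $\Delta_n$ with any admissible $y$.*

*Proof.* Let $|v|\le w=m^{-40}$. For $Y_n$, move the observations with $i\le nL^4$ by the map

$$x\mapsto x^v,\qquad x^v_k=x_k+av\,x_k(1-x_k).$$

The log-likelihood ratio of one observation is $O(a|v|)$, with mean $O(a^2v^2)$ under either law. By Hoeffding's inequality, that of the whole sample is $O^*(w)$ w.o.p. under either law. The map preserves the order in each coordinate, so the new field at $(t,x^v)$ equals $Y_n(t,x)-t\,(F(x^v)-F(x))/a$. The new maximum is thus $M_v=\sup_jz_j(v)$, where

$$z_j'(v)=\mp b(p)+O^*(a),\qquad b=\sum_{k\ge1}x_k(1-x_k)v_k.$$

On $R$ the functions $b$ and $1/b$, and the Lipschitz constant of $b$, are $\lesssim1$. For the Gaussian fields a Cameron-Martin shift has the same properties, with $b=1$.

Let $\chi$ be the triangular density on $[-w,w]$. By Lemma 3,

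$$E\eta(M)=E\int\chi(v)\,\eta(M_v)\,dv+O^*(\sigma w).$$

The integral is negligible unless $M\lesssim w$. It is always $\lesssim\sigma/w$, because $M_v$ is the maximum of at most two monotone functions whose slopes are at least $L^{-C}$ in modulus.

Let $r=m^{-18}$. If $\operatorname{diam}\mathcal N(L^Cw)\le r$, then $M_v$ is monotone and its slope is constant up to a factor $1+O^*(r)$. Substituting $u=M_v$ and using $\int\eta=0$, we find that the integral is then $\lesssim\sigma^2/w^2+\sigma r/w$. By Lemma 3,

$$E\eta(M)\lesssim\sigma w+\sigma^2/w+\sigma r+\sigma w/\sqrt r\lesssim m^{-76}.\qquad∎$$

**4.** In this section the index set is replaced by a random grid. On the $k$-th axis let $\Gamma_k$ consist of the point $1$ and a Poisson process of rate $1/h$. It runs upwards from $1$ for $k=0$, and downwards for $k\ge1$. The $\Gamma_k$ are independent of each other and of the field. Let $M_\Gamma(Y,y)$ be the maximum of $z$ over the set $\Gamma$ of indices having all their coordinates in these grids.

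The gaps $e$ of the grid are exponential with mean $h$. On a discrete axis the rounded grid has the same law, as a set, as the one generated by independent geometric gaps $e\in\{0,1/n,\dots\}$ with $P[e\ge j/n]=e^{-j/(nh)}$. In this section we use these gaps there.

To a point $p$ and an axis $k$ we attach a centered process $W$ with variance rate $v_k(p)$:

- for $\Delta$, a Brownian motion;
- for $\Delta_n$, a Gaussian random walk on $\mathbb Z/n$;
- for $Y_n$ and $k\ge1$, $a$ times a compensated Poisson process of rate $nv_k(p)$;
- for $Y_n$ and $k=0$, $a$ times a centered Bernoulli$(F(x))$ walk on $\mathbb Z/n$.

Put $\delta_k(p)=E\sup_{[0,e]}W$, with $e$ independent of $W$. We use two classical facts ([14], Ch. 6; [6], Ch. XII and XVIII).

The first is the Wiener-Hopf decomposition. Split $[0,e]$ at the first time the supremum is attained or approached. Then the pair (elapsed time, supremum) is independent of the pair (remaining time, $W(e)$ minus the supremum).

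The second is the formula $\delta_k=\int_0^\infty e^{-u/h}EW(u)^+\,du/u$, which for a walk reads $\sum_je^{-j/(nh)}EW(j/n)^+/j$. It shows that $W$ and $-W$ have the same $\delta_k$.

**Lemma 5.** *On $R$ we have $\delta_k\approx\sqrt{v_kh/2}-ac_k$, where in the four cases $c_k$ equals*

$$0,\qquad-\zeta(\tfrac12)\sqrt{v_k/2\pi},\qquad\tfrac16,\qquad\rho(F(x)).$$

*The function $\rho$ is bounded and non-negative. Adding $\delta_k$ or $-ac_k$ preserves admissibility.*

*Proof.* The first case is immediate. In the third, $\sup(-W)$ is exponential with mean $a/\lambda$, where $e^{-\lambda}-1+\lambda=q=1/(nv_kh)$. Hence $1/\lambda=(2q)^{-1/2}-\frac16+O(\sqrt q)$.

For a walk with step variance $a^2v$, write $EW(j/n)^+=a(\sqrt{vj/2\pi}+\varepsilon_j)$. For Gaussian steps $\varepsilon_j=0$. For Bernoulli$(u)$ steps, de Moivre's formula

$$E(B_{j,u}-ju)^+=jv\,P[B_{j-1,u}=\lfloor ju\rfloor]$$

and Stirling's formula give $|\varepsilon_j|\le C\min\{(vj)^{1/2},(vj)^{-1/2}\}$. So $\rho$ is bounded. With $q=1/(nh)$ we have

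$$\sum_je^{-qj}j^{-1/2}=\sqrt{\pi/q}+\zeta(\tfrac12)+O(q).$$

The expansions follow, with errors $\lesssim a/\sqrt{nh}\lesssim m^{-81}$.

Let $\varphi$ be the characteristic function of the centered Bernoulli variable, so that $|1-\varphi(u)|\le vu^2/2$. The Fourier formula for $EW^+$ gives

$$\frac{\delta_0}a=\frac1\pi\int_0^\infty\log\frac{|1-e^{-q}\varphi(u)|}{1-e^{-q}}\,\frac{du}{u^2}\le\frac1\pi\int_0^\infty\log\Big(1+\frac{vu^2}{2q}\Big)\frac{du}{u^2}=\sqrt{\frac v{2q}}.$$

Letting $q\to0$ we get $\rho\ge0$.

Finally, a monotone coupling and Doob's inequality give $\delta_0(p)-\delta_0(p')\lesssim\sqrt{h|p-p'|}$ in the Bernoulli case. This settles admissibility for $\delta_0$, and hence for $a\rho(F)$. The other cases are clear. ∎

**Theorem 4.** *For each of the three fields and every admissible $y$,*

$$E\phi\big(M(Y,y)\big)\approx E\phi\big(M_\Gamma(Y,y+\delta_0+\dots+\delta_d)\big).$$

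*Proof.* We treat one axis $k$ at a time. The grids already introduced are held fixed; w.o.p. their gaps in $R$ are at most $Lh$. Write $p=(u,q)$, where $u$ is the present coordinate. Let $M'$ be the supremum of $z$ before this axis is discretized, and $M''$ the supremum of $z+\delta_k$ afterwards. We must show $E\phi(M')\approx E\phi(M'')$. The symbols $M$ and $\mathcal N$ continue to refer to the full index set. By (10), both $M'$ and $M''$ are w.o.p. within $O^*(\sqrt h)$ of $M$.

*First step: localization.* Put $K=\lceil m^{21}\rceil$, $\ell=Kh\asymp m^{-117}$ and $r=m^{-103}$. Group consecutive gaps into *blocks*. The first block has a number of gaps chosen uniformly from $K,\dots,2K-1$, and each later block has $K$. Call the endpoints of blocks *nodes*. Each grid point after the first is then a node with probability at most $1/K$.

For a Gaussian field and $k\ge1$, represent $\Delta$ as the integral of $(1_{[\,\cdot\,\le x]}-F(x))\sqrt f$ against white noise. Replace $f$ by its average in $u$ over each block, and $F$ accordingly. W.o.p. this changes the field by $O^*(\ell)$ uniformly, which is harmless.

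Let $\mathcal G$ be generated by the block sizes, the nodes, and the following data:

- for a Gaussian field, its values on the hyperplanes through the nodes;
- for $Y_n$ and $k=0$, the first $n$ observations and the unordered sample in each block;
- for $Y_n$ and $k\ge1$, the block containing the $k$-th coordinate of each observation, and its other coordinates.

Let $u_I$ be the initial node of block $I$, and let $M_I$ be the supremum of $z$ at $u=u_I$. Put $M^c=\max M_I$. These variables are $\mathcal G$-measurable. Choose $\Lambda=L^C\sqrt\ell\le\sigma$ so that w.o.p. $z$ oscillates by at most $\Lambda$ along any block.

Let $A\in\mathcal G$ be the event that $|M^c|\le4\sigma$ and that the indices at nodes with $z\ge M^c-4\Lambda$ form a set of diameter at most $r$. By Lemma 3, $PA\lesssim\sigma$. By the same lemma, the complement of $A$ contributes $O^*(\sqrt h\sqrt{\ell/r})=O^*(m^{-76})$ to $E\phi(M')-E\phi(M'')$.

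On $A$ those indices have a common sign. Choose $\mathcal G$-measurably a point $p^*=(u^*,q^*)$ within $2r$ of all of them, from a fixed net of lattice points of mesh at most $r$. Put $\delta=\delta_k(p^*)$. Let $\mathcal C$ be the set of blocks with $M_I\ge M^c-2\Lambda$. W.o.p. only these blocks, this sign and points with $|q-q^*|\le2r$ matter for $M'$ and $M''$.

*Second step: reduction to one parameter.* Given $\mathcal G$, on $A$, we construct independent paths $W_I$, $I\in\mathcal C$. Each is a copy of the process $\pm W$ attached to $(p^*,k)$, conditioned on a $\mathcal G$-measurable increment over $I$. They will satisfy

$$z(u,q)\approx z(u_I,q)+W_I(|u-u_I|)\qquad(u\in I\in\mathcal C,\ |q-q^*|\le2r),\tag{12}$$

outside an event of total probability $\lesssim\sigma nr^2\asymp m^{-114}$.

First let $q=q^*$. For $k=0$ the field itself has the required conditional law. For a Gaussian field and $k\ge1$, the deviations from linear interpolation on the blocks are Brownian bridges, independent of each other and of $\mathcal G$. Their variance rates are $v_k(p^*)(1+O^*(r))$, and we rescale them.

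For $Y_n$ and $k\ge1$, the $k$-th coordinates of the observations are conditionally independent. Their densities are within a factor $1+O^*(\ell)$ of the uniform density on the block. W.o.p. only $O^*(nr)$ observations are concerned. They can therefore be coupled with uniform variables, with conditional probability of failure $\lesssim nr\ell$. On a block, the centering of $Y_n$ differs from the drift of $W$ by $O^*(\ell r/a)$.

The passage from $q^*$ to $q$ adds a double difference of the field. For a Gaussian field this is $O^*(\sqrt{\ell r})$ uniformly, w.o.p. For $Y_n$ it is $O^*(r^2/a)$, unless some point $(i/n,X_i)$ is within $3r$ of $p^*$ in two coordinates.

Suppose this happens on $A$, and replace $X_i$ by an independent copy. The field changes by at most $a$. So w.o.p. the new value of $M'$ is at most $6\sigma$ in modulus, and its maximizer is within $6r$ of $(i/n,X_i)$ in two coordinates. The new field is independent of $X_i$, and its law does not depend on $i$. For a fixed point, the expected number of observations this close in two coordinates is $\lesssim nr^2$. Summing over $i$ and using Lemma 3 gives the probability $O^*(\sigma nr^2)$. This proves (12).

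Let $H_I$ be the supremum of $W_I$. Let $H_I'$ be its maximum at the grid points of $I$, the final one excluded. Put $\hat M=\max_{\mathcal C}(M_I+H_I')$. By (12),

$$E1_A\phi(M')\approx E1_A\phi\big(\max\nolimits_{\mathcal C}(M_I+H_I)\big),\qquad E1_A\phi(M'')\approx E1_A\phi(\hat M+\delta).\tag{13}$$

*Third step: rearrangement.* Consider the unconditioned process $\pm W$ on a block of $K'\in[K,2K)$ independent gaps. Let $U_i$ be the supremum of its increment from the start of the $i$-th gap, taken over that gap. Let $U_i+\check U_i$ be the total increment over the gap.

By the Wiener-Hopf decomposition, we may permute the $U_i$ and leave the $\check U_i$ in place without changing their joint law with the length and the increment of the block. The same invariance then holds conditionally, for almost every length and increment. Moreover, for a suitable $\upsilon=L^C\sqrt h$, Bernstein's and Hoeffding's inequalities give w.o.p.

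$$0\le U_i\le\upsilon,\qquad\Big|\frac1{K'}\sum_iU_i-\delta\Big|\le\upsilon/\sqrt K.\tag{14}$$

By Markov's inequality, (14) holds w.o.p. conditionally as well, outside a set of lengths and increments of negligible probability.

These statements carry over to the $W_I$. Indeed, fix a point of the net and a block starting within $2r$ of it. Given the nodes, the law of the increment prescribed in the second step has a density bounded in $L^2$ with respect to its law in the unconditioned model. For $k=0$ the two laws coincide. Otherwise they are normal laws with variance ratio $1+O^*(r)$, or they come from a binomial and a Poisson count whose means are $O^*(n\ell)$ and have ratio $1+O^*(r)$; note that $n\ell r^2\le m^{-1}$. Now use Schwarz's inequality and sum over the net and the blocks.

In each block,

$$H=\max_{1\le i\le K'}\Big(\sum_{l\le i}U_l+\sum_{l<i}\check U_l\Big),\qquad H'=\max_{1\le i\le K'}\sum_{l<i}(U_l+\check U_l).$$

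Replacing $(U_1,\dots,U_{K'})$ by $(U_{K'},U_1,\dots,U_{K'-1})$ turns $H$ into $H'+U_{K'}$. Hence in (13) we may replace each $H_I$ by $H_I'+U_I^{\rm last}$.

Let $I^*$ be the block attaining $\hat M$. Let $B$ be the event that another block has $M_I+H_I'\ge\hat M-3\upsilon$. Put $r_1=hK^{2/3}$. If $B$ and (12) hold, then w.o.p. $\mathcal N(L^C\sqrt h)$ meets two blocks. So either this set has diameter greater than $r_1$, or a node other than the first lies within $r_1$ of the $k$-th coordinate of a maximizer of the original field. The grid is independent of that field. By Lemma 3,

$$P(A\cap B)\lesssim\sigma\big(\sqrt{h/r_1}+r_1/\ell+nr^2\big)\lesssim\sigma K^{-1/3}.$$

Outside $B$ the maximum of $M_I+H_I'+U_I^{\rm last}$ is $\hat M+U_{I^*}^{\rm last}$. By Taylor's formula, the difference of the two right sides in (13) is therefore

$$E1_A\,\phi'(\hat M)\,\big(U^{\rm last}_{I^*}-\delta\big)+O^*\big(h/\sigma+\sqrt h\,K^{-1/3}\big).$$

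The remainder is $O^*(m^{-76})$.

Finally, in each block exchange the last $U$ with a uniformly chosen one. This preserves the law, changes each $H_I'$ by at most $\upsilon$, and leaves $I^*$ unchanged outside $B$. At the cost of the same remainder, we may thus replace $U_{I^*}^{\rm last}$ by the average of the $U_i$ in the block $I^*$. By (14) the resulting expectation is $\lesssim\sqrt{h/K}\le m^{-76}$. ∎

**5.** We can now compare the fields on the common grid.

*Proof (Theorems 1 and 2).* Put $y^1=y^0+\sum_k\sqrt{v_kh/2}$, which depends on $\nu$ but not on $n$. Let $y=y^1-ac$. By (10), Lemmas 4 and 5, and Theorem 4,

$$PZ_n\approx E\phi\big(M_\Gamma(Y_n,y)\big),\qquad PZ(ac)\approx E\phi\big(M_\Gamma(\Delta,y)\big).\tag{15}$$

The same $y$ occurs in both expressions. Likewise (15) holds with $Z_n^\circ,\Delta_n,c^\circ$ in place of $Z_n,Y_n,c$. We discard the negligible event $|\Gamma|>\nu^{d+2}$.

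We claim that $M_\Gamma$ may be replaced by $M^s_\Gamma=s\log\sum_\Gamma e^{z_j/s}$. The difference is at most $sL$. It is negligible unless a second index of $\Gamma$ has $z\ge M_\Gamma-2sL$. Put $r_0=m^{-144}$ and $r_2=m^{-134}$. If there is such an index and $|M_\Gamma|\le3\sigma$, then w.o.p. $|M|\le4\sigma$ and one of three things happens:

- the two indices are more than $r_0$ apart;
- the set $\mathcal N(L^C\sqrt h)$ of the full field has diameter greater than $r_2$;
- some $\Gamma_k$ has two points within $r_0$ of each other, both within $2r_2$ of the $k$-th coordinate of a maximizer of the full field.

By Lemma 3 and the independence of the grid, the total probability is

$$\lesssim\sigma\Big(\frac s{\sqrt{r_0}}+\sqrt{\frac h{r_2}}+\frac{r_0r_2}{h^2}+\frac{r_0}h\Big)\lesssim\sigma m^{-2}.$$

The replacement thus costs $O^*(sm^{-2})=O^*(m^{-76})$.

Now $\phi(M_\Gamma^s)$ is the average of $\Phi(z+\vartheta)$ over $\vartheta$. Fix $\Gamma$ and $\vartheta$. Lemma 2 applies to $y+\vartheta$.

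For Theorem 2, the covariances of $\Delta_n$ and $\Delta$ on $\Gamma$ differ by $O^*(1/n)$. The usual Gaussian interpolation between them can be coupled within $O^*(a)$ of $\Delta$ w.o.p. By (3) and Lemma 2, $\sum_jE\Phi_j\lesssim s$ along the interpolation. By (1) and (2), the two expectations of $\Phi$ then differ by $O^*(1/(ns))=O^*(m^{-76})$. This proves Theorem 2.

For Theorem 1 we first pass from $Y_n$ to the sum $S$ of (11). Let $z=y+\vartheta+S$. The corresponding vector for $Y_n$ is $z-x$, where $x_j=\xi_{i(j),j}$ and $i(j)=\lfloor nt\rfloor+1$. We have

$$\Phi(z-x)-\Phi(z)=s^{-1}\sum_jx_j\int_0^1\Phi_j(z-ux)\,du.$$

By (3), the integrand equals $\Phi_j(z-\xi_{i(j)})+O^*(a/s)\,\Phi_j(z)$. The first term is independent of the centered variable $x_j$. The expectation is therefore $\lesssim(a/s)^2\sum_j\pi_j\lesssim m^{-76}$.

Theorem 3(ii) and (iii), with $\Omega\lesssim1$, now give

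$$PZ_n-PZ(ac)\approx\tfrac16E\,\Theta(y^1+\vartheta)=a\beta_\nu\qquad(\nu\le n\le2\nu).\tag{16}$$

By the remark after (11), $\beta_\nu$ does not depend on $n$. Comparing the two versions of (16) available at $n=2\nu$, we get $\beta_{2\nu}-\beta_\nu\lesssim\nu^{-1/150}$. Hence $\beta_\nu$ converges to a limit $\beta$, and $\beta_\nu-\beta\lesssim\nu^{-1/150}$. This proves the expansion.

Exchanging $g_+$ and $g_-$ amounts to changing the sign of every $\xi_i$. This preserves the law of $G$ and changes the sign of $\Theta$. So $\beta_\nu$ and $\beta$ are antisymmetric in the two bounds.

Let $d=1$, let $F$ be uniform, and let the bounds be invariant under $x\mapsto1-x$. The substitution $X_i\mapsto1-X_i$ shows that $PZ_n$ is unchanged when the bounds are exchanged. So is $PZ(ac)$, because $-\Delta$ has the law of $\Delta$. Hence $\beta=-\beta=0$.

Finally let $g_+=g_-\equiv\alpha$. Then $\beta_\nu=0$, and (16) is uniform for $1/L\le\alpha\le L$. At $\alpha=1/L$ the probability $PZ(ac)$ is negligible, by the small ball estimate for the Brownian bridge contained in $\Delta(1,\cdot)$. At $\alpha=L$ the probability of the complement is negligible. Both $PZ_n$ and $PZ(ac)$ increase with $\alpha$, so the estimate extends to all $\alpha>0$. ∎
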